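\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\f}{\mathcal{F}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\z}{\mathcal{Z}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Stopping Times and Optimal Models:\\
A Short Proof of a Theorem of\\ Arharas, Bouhadou, Hilbert and Ouknine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

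\begin{abstract}
We study the value
$R(v)=\esssup_{\p\in\pp}\esssup_{\tau\in\s_v}E^\p[Y(\tau)\mid\f_v]$,
where $\pp$ is a class of models equivalent to a reference model
$\q\in\pp$, and $Y$ is a non-negative reward family, bounded in $L^1(\q)$
and upper semicontinuous in expectation. Arharas, Bouhadou, Hilbert and
Ouknine obtained a stopping time that is optimal under every model. They
assume square integrability, $L^0$-convexity of the densities, and that the
stochastic logarithms of the densities form a stable subspace of
$\mathbf H^2$. We give a short, self-contained proof of their theorem.
Each of the last two assumptions, taken alone, forces $\pp=\{\q\}$, and so
does the conclusion if it holds for all bounded rewards of this kind.
We then solve the problem under $\q$ by taking the lower limit of a
maximizing sequence of stopping times. Neither a supermartingale
decomposition nor square integrability of the reward is needed.
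\end{abstract}

\section{Introduction}

In an optimal stopping problem, an agent watches information arrive and
decides when to collect a reward. If the law of the reward is only known to
lie in a class $\pp$, the best-case version of the problem asks for a model
and a stopping time that together attain
\[
\sup_{\p\in\pp}\,\sup_{\tau\in\s}E^\p[Y(\tau)].
\]

For one model, the classical route goes through the Snell envelope and the
penalization method of Maingueneau \cite{Main}; see El Karoui \cite{ElK}.
Kobylanski and Quenez \cite{KQ} carried it out for families of random
variables indexed by stopping times, assuming only a finite value and upper
semicontinuity in expectation. For optional processes of class (D),
Pennanen and Perkki\"o \cite{PP} replaced the Snell envelope by weak
compactness of randomized stopping times and an extreme point argument.
For a class of equivalent models, Zamfirescu \cite{Zam} treated rewards
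with RCLL paths. Arharas, Bouhadou, Hilbert and Ouknine \cite{ABHO}
considered the families of \cite{KQ}. Their main result,
\cite[Theorem 5.2]{ABHO}, states that under the assumptions recalled in
Section \ref{s2}, a specific stopping time $U^*(v)$ is optimal and every
model in $\pp$ is optimal. Its proof extends the theory of \cite{KQ} to
$\pp$. It then builds an optional decomposition of the value, using the
Doob--Meyer--Mertens decomposition of \cite{BPT}, the Kunita--Watanabe
decomposition and Girsanov's theorem, and concludes with a lemma of
\cite{Zam}.

In this paper we prove that theorem, with the same stopping time and under
weaker assumptions (Theorem \ref{main}). The proof has three steps.
(i) The assumptions on $\pp$ imply that it consists of the reference model
alone. (ii) Under one model, if $\tau_n$ is within $2^{-n}$ of optimal, then
$\liminf_n\tau_n$ is optimal. (iii) Up to an optimal time $\theta$, the value
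is the conditional expectation of $Y(\theta)$, and this identifies $U^*(v)$
as the smallest optimal time.

Step (i) means that \cite[Theorem 5.2]{ABHO} covers no case of actual
ambiguity, which to our knowledge has not been observed before. It takes
three lines from the $L^0$-convexity assumed throughout \cite{ABHO}.
One might wish to weaken that assumption, for instance to stability under
pasting. We therefore give a second, independent proof of (i) from the
subspace assumption alone; either proof suffices. Remark \ref{necessary}
shows that (i) is also a consequence of the theorem's conclusion, so the
reduction loses nothing.

Steps (ii) and (iii) reprove the existence theorem of \cite{KQ} without its
three main ingredients: the minimal supermartingale characterization of the
value, the right continuity of the strict value, and the penalization
argument. Step (ii) adapts a classical proof of the Hahn decomposition (see
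Kallenberg \cite[Chapter 2]{Kal}). It reflects the general principle that
order upper semicontinuous supermodular functions on complete lattices attain
their maximum; see Milgrom and Roberts \cite{MR}. Carmona, Delarue and
Lacker \cite{CDL} applied such lattice methods to stopping times, for
dominated rewards with upper semicontinuous paths. The second proof of (i)
is a variant of the ``suicide strategy'' of Harrison and Pliska \cite{HP}.
Its first observation, that closure of the stochastic logarithms under scalar
multiples makes the densities continuous, is known; compare the discussion
of Jacka's condition in \cite[Section 1.2]{BFO}. Our proofs invoke none of
these results, only textbook facts on martingales and essential infima.

Section \ref{s2} fixes the setting. Section \ref{s3} computes the value
before an optimal time, and Section \ref{s4} proves that $U^*(v)$ is optimal,
both for one model. Section \ref{s5} contains the reduction to one model and
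the main theorem.

\section{Setting and assumptions}\label{s2}

Let $T\in(0,\infty)$, and let $(\Omega,\f,(\f_t)_{0\le t\le T},\q)$ satisfy
the usual conditions, with $\f=\f_T$. We write $E$ for $E^\q$. Relations
between random variables hold almost surely. Let $\s$ be the set of stopping
times with values in $[0,T]$, and let $\s_v=\{\tau\in\s:\tau\ge v\}$. As the
filtration is right-continuous, $\s_v$ is closed under countable infima and
suprema.

Let $\pp$ be a set of probability measures equivalent to $\q$, with
$\q\in\pp$. Let $\z$ be the set of their RCLL density processes with respect
to $\q$. As in \cite{ABHO}, these processes start from $1$; that is, the
models agree on $\f_0$.

\begin{definition}
A family $Y=(Y(\tau),\tau\in\s)$ is \emph{admissible} if each $Y(\tau)$ is
non-negative and $\f_\tau$-measurable, and $Y(\sigma)=Y(\tau)$ on
$\{\sigma=\tau\}$ for all $\sigma,\tau\in\s$. It is \emph{upper
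semicontinuous in expectation} under $\p$, or $\p$-USCE, if
\[
\limsup_n E^\p[Y(\tau_n)]\le E^\p[Y(\tau)]
\quad\text{whenever $\tau_n\downarrow\tau$ or $\tau_n\uparrow\tau$ in $\s$.}
\]
\end{definition}

For an admissible $Y$, $v\in\s$ and $\alpha\in(0,1]$, put
\begin{gather*}
R(v)=\esssup_{\p\in\pp}\,\esssup_{\tau\in\s_v}E^\p[Y(\tau)\mid\f_v],\\
\mathbb L^\alpha_v=\{\tau\in\s_v:\alpha R(\tau)\le Y(\tau)\},\qquad
U^\alpha(v)=\essinf\mathbb L^\alpha_v .
\end{gather*}
The set $\mathbb L^\alpha_v$ contains $T$ and shrinks as $\alpha$ grows.
The essential infimum of a family is the infimum of a countable subfamily
\cite[Proposition VI-1-1]{Neveu}. Hence $U^\alpha(v)$ belongs to $\s_v$ and
is non-decreasing in $\alpha$, and we may define
\[
U^*(v)=\lim_{\alpha\uparrow1}U^\alpha(v)\in\s_v .
\]
Since $R\ge Y$, we have
$U^*(v)\le U^1(v)=\essinf\{\tau\in\s_v:R(\tau)=Y(\tau)\}$.

Let $\mathbf H^2$ be the Hilbert space of square-integrable $\q$-martingales
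null at $0$, with norm $E[M_T^2]^{1/2}$. Let $\e$ denote the stochastic
exponential, and let $\h$ be the set of $\q$-local martingales $H$ with
$H_0=0$ and $\e(H)\in\z$. We consider two conditions on $\pp$.
\begin{itemize}
\item[(C)] \emph{$\z$ is $L^0$-convex}: $xZ+(1-x)Z'\in\z$ for all
$Z,Z'\in\z$ and every $\f$-measurable random variable $x$ with values in
$[0,1]$.
\item[(H)] \emph{$\h$ is a stable subspace of $\mathbf H^2$}: it is a closed
subset of $\mathbf H^2$, stable under addition and under stochastic
integration of bounded predictable processes.
\end{itemize}

\begin{remark}\label{compare}
Condition (C) is the standing assumption of
\cite[Definition 2.1 and Section 3]{ABHO}. Theorem 5.2 there assumes in
addition (H), with no boundedness restriction on the integrands, that $Y$ is
$\p$-USCE for every $\p\in\pp$, and that
$\sup_{\p\in\pp}E^\p[(\esssup_{\tau\in\s}Y(\tau))^2]<\infty$. These
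assumptions imply those of Theorem \ref{main}, and the conclusion of
\cite[Theorem 5.2]{ABHO} is \eqref{conclusion}.
\end{remark}

\section{First properties and a condition for optimality}\label{s3}

In Sections \ref{s3} and \ref{s4} we work under the assumption
\begin{equation}\label{one}
\pp=\{\q\},\qquad Y\text{ is admissible},\qquad
\sup_{\tau\in\s}E[Y(\tau)]<\infty .
\end{equation}
Fix $v\in\s$, and put $J(\tau)=E[Y(\tau)]$ and
$V=\sup_{\tau\in\s_v}J(\tau)$. We call $\theta\in\s_v$ a \emph{maximizer} if
$J(\theta)=V$, and \emph{optimal for $R(v)$} if
$R(v)=E[Y(\theta)\mid\f_v]$. Taking expectations shows that an optimal time
is a maximizer. The usual exchange argument gives the converse, and a little
more.

\begin{proposition}\label{value}
Assume \eqref{one}, and let $\theta$ be a maximizer. Then for every
$\tau\in\s_v$,
\begin{equation}\label{before}
R(\tau)=E[Y(\theta)\mid\f_\tau]\quad\text{on }\{\tau\le\theta\}.
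\end{equation}
In particular, $R(v)=E[Y(\theta)\mid\f_v]$ and $R(\theta)=Y(\theta)$.
\end{proposition}

\begin{proof}
The time $\theta\vee\tau\in\s_\tau$ equals $\theta$ on
$\{\tau\le\theta\}\in\f_\tau$, which gives ``$\ge$''. For ``$\le$'', take
$\rho\in\s_\tau$ and $A\in\f_\tau$ with $A\subset\{\tau\le\theta\}$. Then
$A\in\f_\rho\cap\f_\theta$, so $\rho\one_A+\theta\one_{A^c}\in\s_v$. The
expected reward of this time is at most $J(\theta)$, which by admissibility
means $E[Y(\rho)\one_A]\le E[Y(\theta)\one_A]$. As $A$ is arbitrary,
$E[Y(\rho)\mid\f_\tau]\le E[Y(\theta)\mid\f_\tau]$ on $\{\tau\le\theta\}$.
Now take the essential supremum over $\rho$.
\end{proof}

\section{Existence of optimal stopping times for one model}\label{s4}

We first find a maximizer, without reference to the value family.

\begin{proposition}\label{exist}
Assume \eqref{one} and that $Y$ is $\q$-USCE. Then a maximizer exists.
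\end{proposition}

\begin{proof}
The deficit $d=V-J$ is non-negative on $\s_v$, and lower semicontinuous along
monotone sequences. Admissibility gives
$Y(\sigma\wedge\tau)+Y(\sigma\vee\tau)=Y(\sigma)+Y(\tau)$, so that
\[
d(\sigma\wedge\tau)=d(\sigma)+d(\tau)-d(\sigma\vee\tau)\le d(\sigma)+d(\tau),
\qquad\sigma,\tau\in\s_v .
\]
Choose $\tau_n\in\s_v$ with $d(\tau_n)\le2^{-n}$. Then
$d(\tau_n\wedge\dots\wedge\tau_m)\le2^{1-n}$ for all $m\ge n$. As
$m\to\infty$, these times decrease to $\theta_n=\inf_{k\ge n}\tau_k$, so
$d(\theta_n)\le2^{1-n}$. The times $\theta_n$ increase to
$\theta=\liminf_n\tau_n$, so $d(\theta)=0$.
\end{proof}

The next statement is due to Kobylanski and Quenez \cite{KQ}. With a maximizer
already in hand, it follows quickly.

\begin{theorem}[The smallest optimal stopping time]\label{single}
Assume \eqref{one} and that $Y$ is $\q$-USCE. Then $U^*(v)$ is the smallest
optimal stopping time for $R(v)$, and $U^*(v)=U^1(v)$.
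\end{theorem}

\begin{proof}
Let $\theta$ be any maximizer, and let $M$ be the RCLL martingale
$M_t=E[Y(\theta)\mid\f_t]$. Fix $\alpha\in(0,1)$. By Proposition
\ref{value}, $\theta\in\mathbb L^\alpha_v$. We may therefore write
$U^\alpha(v)=\inf_k\tau_k$ with $\tau_k\in\mathbb L^\alpha_v$ and
$\tau_1=\theta$. Put $\sigma_n=\tau_1\wedge\dots\wedge\tau_n\le\theta$. On
the event $\{\sigma_n=\tau_k\}$ we have $\tau_k\le\theta$, so \eqref{before}
gives
\[
Y(\sigma_n)=Y(\tau_k)\ge\alpha R(\tau_k)=\alpha M_{\tau_k}
=\alpha M_{\sigma_n}.
\]
These events, for $k\le n$, cover $\Omega$. Hence
$J(\sigma_n)\ge\alpha E[M_{\sigma_n}]=\alpha V$. The USCE property along
$\sigma_n\downarrow U^\alpha(v)$ gives $J(U^\alpha(v))\ge\alpha V$, and along
$U^{1-1/n}(v)\uparrow U^*(v)$ it then gives $J(U^*(v))\ge V$.

Thus $U^*(v)$ is a maximizer. It is the smallest one, because
$U^\alpha(v)\le\theta$ for every $\alpha$. By Proposition \ref{value}, it is
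optimal for $R(v)$ and belongs to $\mathbb L^1_v$. The latter gives
$U^1(v)\le U^*(v)$, and hence equality.
\end{proof}

\section{Existence of optimal models}\label{s5}

It remains to find which classes $\pp$ satisfy (C) or (H). Since
\cite{ABHO} assumes both, either one of the next two propositions is enough
for the theorem stated there.

\begin{proposition}\label{convex}
If \textup{(C)} holds, then $\pp=\{\q\}$.
\end{proposition}

\begin{proof}
Let $Z\in\z$. Apply (C) to $Z$, to the density $Z'\equiv1$ of $\q$, and to
$x=\one_{\{Z_T>1\}}$. We get an element of $\z$ with terminal value
$Z_T\vee1$. Thus $E[Z_T\vee1]=1$, so $Z_T\le1$. Since $E[Z_T]=1$, it follows
that $Z_T=1$.
\end{proof}

Under (H), the idea is to bet on a non-zero $H\in\h$ with high stakes until
the density falls to $1/2$. The resulting exponential loses mass, which a
density cannot do. We write $X^\tau$ for the process $X$ stopped at $\tau$.

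\begin{proposition}\label{subspace}
If \textup{(H)} holds, then $\pp=\{\q\}$.
\end{proposition}

\begin{proof}
Each $Z\in\z$ satisfies $Z>0$ and $Z_->0$, so it is the exponential of
$\int dZ/Z_-\in\h$. It therefore suffices to show that $\h=\{0\}$.

If $K\in\h$, then for every integer $j$ we have $\e(jK)\in\z$, and so
$1+j\Delta K>0$. Hence $K$ is continuous and
$\e(K)=\exp(K-\frac12\langle K\rangle)$. Consequently,
\begin{equation}\label{bound}
E[K_T^2]=E[\langle K\rangle_T]=-2E[\log\e(K)_T]\le2
\quad\text{if $K\in\h$ and $\e(K)_T\ge\tfrac12$.}
\end{equation}
Fix $H\in\h$ and $\delta>0$, and put $A=\langle H\rangle$.

\smallskip
\emph{Step 1.} We construct stopping times $\tau_0\le\tau_1\le\cdots$ and
martingales $K^n\in\h$, constant after $\tau_n$, with
$\frac12\le\e(K^n)\le n+1$. Start from $\tau_0=0$ and $K^0=0$. For $n\ge1$
and a constant $\lambda>0$, chosen below and depending on $n$, let
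\[
X=K^{n-1}+\lambda(H-H^{\tau_{n-1}}),\qquad
\tau_n=T\wedge\inf\bigl\{t\ge\tau_{n-1}:\e(X)_t\in\{\tfrac12,n+1\}\bigr\},
\]
and let $K^n=X^{\tau_n}$. Then $K^n\in\h$ by (H), and the bounds on $\e(K^n)$
hold by continuity. By \eqref{bound},
$\lambda^2E[A_{\tau_n}-A_{\tau_{n-1}}]\le2$. Markov's inequality shows that
the event $B_n=\{A_{\tau_{n-1}}<A_{\tau_n}=A_T\}$ satisfies
\[
\q(B_n)\le\q\bigl(0<A_T-A_{\tau_{n-1}}\le1/\lambda\bigr)+2/\lambda .
\]
The right-hand side tends to $0$ as $\lambda\to\infty$. Choose $\lambda$ so
that $(n+1)\q(B_n)\le\delta2^{-n}$.

\smallskip
\emph{Step 2.} The sequence $(K^n)$ has orthogonal increments in
$\mathbf H^2$, and it is bounded by \eqref{bound}. So it converges, and its
limit $K$ lies in $\h$ by (H). We have $K^{\tau_n}=K^n$, and $K$ is constant
after $\lim_n\tau_n$. Thus $Z=\e(K)$ belongs to $\z$, and
$Z_{\tau_n}\to Z_T<\infty$. Recall that $H$ is constant on any interval on
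which $A$ is constant. There are three cases.
\begin{itemize}
\item On $\{A_T=0\}$, we have $Z_T=1$.
\item On $B_n$, the path of $H$ is constant after $\tau_n$, so
$Z_T=Z_{\tau_n}\le n+1$.
\item On $\{A_T>0\}\setminus\bigcup_nB_n$, induction gives $A_{\tau_n}<A_T$
for all $n$. Hence $\tau_n<T$ and $Z_{\tau_n}\in\{\frac12,n+1\}$ for all
$n\ge1$. The limit $Z_T$ is finite, so it equals $\frac12$.
\end{itemize}
Therefore
\[
1=E[Z_T]\le\q(A_T=0)+\tfrac12\q(A_T>0)+\sum_{n\ge1}(n+1)\q(B_n)
\le1-\tfrac12\q(A_T>0)+\delta .
\]
As $\delta$ is arbitrary, $A_T=0$, and so $H=0$.
\end{proof}

We can now prove the main result. By Remark \ref{compare}, it contains
\cite[Theorem 5.2]{ABHO}.

\begin{theorem}[Existence of an optimal model]\label{main}
Assume that \textup{(C)} or \textup{(H)} holds. Let $Y$ be an admissible
$\q$-USCE family with $\sup_{\tau\in\s}E[Y(\tau)]<\infty$. Then $\pp=\{\q\}$,
and for every $\p^*\in\pp$ and every $v\in\s$,
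\begin{equation}\label{conclusion}
E^{\p^*}[Y(U^*(v))\mid\f_v]=R(v)
=\esssup_{\p\in\pp}E^\p[Y(U^*(v))\mid\f_v].
\end{equation}
Thus an optimal model exists, and every model is optimal. Moreover, $U^*(v)$
is the smallest optimal stopping time for $R(v)$, and it equals
$\essinf\{\tau\in\s_v:R(\tau)=Y(\tau)\}$.
\end{theorem}

\begin{proof}
Proposition \ref{convex} or Proposition \ref{subspace} gives $\pp=\{\q\}$.
Hence \eqref{one} holds, and Theorem \ref{single} gives all the other
assertions.
\end{proof}

\begin{remark}\label{necessary}
No other assumption on $\pp$ could give this conclusion for a larger class.
Let $\pp$ be any class as in Section \ref{s2}, with neither (C) nor (H)
assumed. Suppose that \eqref{conclusion} holds for every $\p^*\in\pp$ and
every bounded admissible family that is USCE under all models. For $A\in\f$,
take $Y(\tau)=\one_{A\cap\{\tau=T\}}$. This family is admissible. It is USCE
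under every model by Fatou's lemma, since $\limsup_nY(\tau_n)\le Y(\tau)$
whenever $\tau_n\to\tau$. For every $\p\in\pp$ we then have
\[
\p(A\mid\f_0)\le R(0)=E[Y(U^*(0))\mid\f_0]\le\q(A\mid\f_0).
\]
The models agree on $\f_0$, so $\p(A)\le\q(A)$ for all $A\in\f$. Hence
$\p=\q$.
\end{remark}

\end{document}
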